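# Convex Bandits without Trusting Convexity: Adversarial Zooming as a Safeguard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial bandits on a $d$-dimensional domain, the optimal regret is $\tilde\Theta(\sqrt T)$ for concave rewards and $\tilde\Theta(T^{(d+1)/(d+2)})$ for Lipschitz rewards. The two rates come from different algorithms, so a learner must decide in advance whether to believe in concavity.

We show that for strongly concave rewards no such decision is needed: one algorithm attains both rates, against an adversary in both cases. More generally, we determine the trade-off between the two guarantees. If concave rewards fall off as the $\kappa$-th power of the distance to the optimum, then the two rates are compatible exactly when $\kappa\le2$, in every dimension. Our tool, *Guarded Zooming*, makes an arbitrary bandit algorithm nearly minimax-optimal for Lipschitz rewards, at an instance-dependent price.

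We apply it to dynamic pricing and obtain a single algorithm for all three models of Kleinberg and Leighton. Its regret is $O(\log T)$ for identical valuations, $O(\sqrt{T\log T})$ for their random valuations, and $\tilde O(T^{2/3})$ for adversarial ones. The first bound is optimal given the third.

## 1 Introduction

Bandit problems with a continuum of arms are tractable only under some assumption on the rewards. Lipschitz continuity is a mild assumption, and yields regret of order $T^{(d+1)/(d+2)}$ in dimension $d$ (Kleinberg, 2004; Bubeck et al., 2011; Kleinberg et al., 2019). Concavity of rewards, that is, convexity of losses, is a much stronger one, and yields regret $\mathrm{poly}(d)\sqrt T$ up to logarithms (Hazan and Levy, 2014; Bubeck, Lee and Eldan, 2017; Fokkema et al., 2024).

Algorithms for the concave case discard large regions on the basis of samples taken elsewhere. If concavity fails, the best arm may lie in a discarded region. It is natural to ask for the $\sqrt T$ rate when concavity holds, together with the Lipschitz rate when it does not.

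Prior work gives reasons for pessimism. Adapting to unknown smoothness has a polynomial cost (Locatelli and Carpentier, 2018; Hadiji, 2019). Zooming algorithms keep the Lipschitz rate, but their bound at a quadratic peak is $T^{(d+2)/(d+4)}$. To our knowledge, the question was open even for $d=1$. We answer it in all dimensions.

**Problem Statement: Convex Bandits with a Lipschitz Guarantee.** The arms form a compact set $\mathcal A\subset[0,1]^d$, and $\|\cdot\|$ is the $\ell_\infty$ norm. The horizon $T\ge3$ is known. An oblivious adversary fixes the distributions of independent random functions $g_1,\dots,g_T:\mathcal A\to[0,1]$, with means $\mu_t$. This covers arbitrary deterministic sequences as well as i.i.d. rewards. In round $t$ the learner plays $x_t$ and sees only $g_t(x_t)$. Its regret is
$$\mathrm{Reg}(T)=\sup_{x\in\mathcal A}\ \mathbb E\sum_{t\le T}\big(\mu_t(x)-\mu_t(x_t)\big).$$

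An instance is *Lipschitz* if every $\mu_t$ is 1-Lipschitz. It is *concave* if, in addition, $\mathcal A$ is a convex body and every $\mu_t$ is concave. Throughout,
$$\rho=T^{(d+1)/(d+2)}$$
denotes the Lipschitz rate. Among algorithms with regret at most $R$ on all Lipschitz instances, how small can the regret be on concave ones?

**Our Results.** The answer depends on curvature. Let $\kappa\ge1$ and $\sigma\in(0,1]$. A concave instance belongs to $\mathrm{Conc}(\kappa,\sigma)$ if for every $t$ some arm $x_t^\star$ satisfies
$$\frac1t\sum_{s\le t}\big(\mu_s(x_t^\star)-\mu_s(x)\big)\ \ge\ \frac\sigma2\,\|x-x_t^\star\|^\kappa\qquad\forall x\in\mathcal A. \tag{1.1}$$
A concave instance whose means are $\sigma$-strongly concave lies in $\mathrm{Conc}(2,\sigma)$. We use $\kappa=\infty$ for the class of all concave instances.

For every $R\ge\tilde\Omega(\rho)$, we obtain regret $O(R)$ on Lipschitz instances together with
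$$\tilde O\Big(\sqrt T+(T/R)^{\,d+1-d/\kappa}\Big)\quad\text{on }\mathrm{Conc}(\kappa,\sigma). \tag{1.2}$$
We also prove that the second term is necessary. At $R=\tilde\Theta(\rho)$ there are three regimes.

- For $\kappa\le2$, the Lipschitz guarantee is free, and the regret remains $\tilde O(\sqrt T)$. Given a lower bound on the strong concavity, the dependence on $d$ also remains polynomial.
- For $2<\kappa<\infty$, the best possible exponent is $(d+1-d/\kappa)/(d+2)>1/2$.
- For $\kappa=\infty$, an algorithm with the Lipschitz rate gains nothing from concavity in the worst case.

**Zooming Numbers.** These bounds follow from a black-box result. Let $Z(\delta)$ be the number of grid cells of side $\delta$ that contain a $\delta$-optimal arm at time $t$, maximized over $t$. Any algorithm can be given a worst-case guarantee $O(R)$ at an additive price of about
$$\sum_{\text{dyadic }\delta\ \ge\ R/T} Z(\delta)/\delta .$$
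The sum stops at scale $R/T$. Finer features of the rewards cannot violate the worst-case guarantee, so they are left to the original algorithm. At a quadratic peak we have $Z(\delta)\approx\delta^{-d/2}$. With $R=\rho$ the price is then $(T^{1/(d+2)})^{d/2+1}=\sqrt T$, whatever the dimension.

**Challenges and Techniques.** Our starting point is the central idea of Adversarial Zooming (Podimata and Slivkins, 2021). That algorithm runs multiplicative weights over cells, and a new cell inherits the history of its parent. Its reward estimates carry an EXP3.P-style confidence term, whose running total is made to dominate the discretization error. We use this idea to monitor another algorithm, which raises three difficulties.

First, the regret relative to the monitored algorithm must be far below $R$. We therefore estimate each arm's *advantage* over that algorithm and leave the weights unnormalized. Unused probability goes to the monitored algorithm.

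Second, the best arm moves. The arms that are near-optimal at *some* time can be polynomially more numerous than those near-optimal at any one time, and we cannot afford the former. Thus cells must be able to merge as well as split. We give each arm a level, which sets both its resolution and its learning rate. An arm moves to a coarser level only when it has fallen far enough behind to absorb all the error it can incur there.

Third, the monitored algorithm needs feedback, yet it must be dropped if it performs badly. An adversary could trigger this even on a concave instance. We drop it only when the weights have grown large, and show that the lead gained in the process pays, in expectation, for all subsequent regret.

**Application: Dynamic Pricing.** Kleinberg and Leighton (2003) treat identical, random and adversarial valuations with three separate algorithms. We match their second bound, and their third up to logarithmic factors, with one algorithm that is not told the model. For identical valuations its regret is $O(\log T)$ rather than $O(\log\log T)$, and we show that this loss is unavoidable.

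**Remarks.** Our bounds hold in expectation and assume a known Lipschitz constant. We have not optimized constants or logarithmic factors. The notation $\tilde O$ hides factors polylogarithmic in $T$, for fixed $d,\kappa,\sigma$.

### 1.1 Related Work

**Lipschitz Bandits.** Zooming for i.i.d. rewards is due to Kleinberg et al. (2019) and Bubeck et al. (2011). The closest work to ours is Podimata and Slivkins (2021), whose adversarial bound is $\tilde O(T^{(z+1)/(z+2)})$ for a zooming dimension $z$. On i.i.d. instances with a quadratic peak, $z=d/2$. They remark that for $d=1$ a grid tailored to such instances gives $\sqrt T$, but then gives $T^{3/4}$ in the worst case. They do not study adversarial convex bandits or the protection of another algorithm.

**Convex Bandits.** The $\sqrt T$ rate cannot be improved even under strong convexity (Shamir, 2013). Lattimore (2024) surveys the area and lists non-convex losses among its open directions. We use the algorithm of Fokkema et al. (2024) as a black box.

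**Adaptation and Baselines.** Locatelli and Carpentier (2018), Hadiji (2019) and Krishnamurthy et al. (2020) study trade-offs between smoothness classes. Our lower bound follows their change-of-measure argument; see also Lattimore (2015). Best-of-both-worlds results (Bubeck and Slivkins, 2012; Dann et al., 2023) adapt between i.i.d. and adversarial rewards, whereas both of our worlds are adversarial.

Several of our ingredients are known. Small regret to a designated baseline was studied by Even-Dar et al. (2008) and Sani et al. (2014). Restarting after negative regret appears in Bubeck, Lee and Eldan (2017). Keeping weights above a floor goes back to Herbster and Warmuth (1998). Arm-dependent learning rates are used by Bubeck, Devanur, Huang and Niazadeh (2017).

**Dynamic Pricing.** Under the random model of Kleinberg and Leighton (2003), the best bound we know of for an algorithm with adversarial regret $\tilde O(T^{2/3})$ is the zooming bound $\tilde O(T^{3/5})$. Dai et al. (2026) show that $T^{3/5}$ is optimal if the revenue peak is curved but not assumed smooth. Kalupahana et al. (2026) study identical valuations with corrupted feedback, which is a different notion of robustness.

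### 1.2 Paper Organization

Section 2 gives the algorithm, Section 3 the results, and Section 4 an outline of the analysis. Section 5 treats concave rewards and lower bounds, and Section 6 treats pricing. Appendix A states the tools we cite. Appendix B proves the main theorem in full.

## 2 Our Algorithm: Guarded Zooming

A number is *dyadic* if it equals $2^{-k}$ for an integer $k\ge0$. For dyadic $r$, partition $[0,1]^d$ into $r^{-d}$ cubes of side $r$, half-open except at the upper boundary. A *cell* of side $r$ is a nonempty intersection of such a cube with $\mathcal A$. Each cell $u$ has a side $L(u)$ and a fixed representative $\mathrm{repr}(u)\in u$. We only assume
$$\mu_t(x)\le\mu_t(\mathrm{repr}(u))+L(u)\qquad\text{for all rounds $t$, cells $u$ and arms }x\in u. \tag{2.1}$$
Lipschitz instances satisfy (2.1) with any representatives.

The inputs are a *base algorithm* $\mathcal B$ and a target $R\ge 8\Lambda^{3/2}\rho$, where $\Lambda=4\ln T$. If $R>T$ we simply run $\mathcal B$, so assume $R\le T$. For each *level* $j=0,1,\dots$ define
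$$R_j=2^jR,\qquad \eta_j=\Lambda/R_j,\qquad r_{j,t}=\text{the largest dyadic number}\le\min\{1,\ 1/(\eta_jt)\}.$$
Let $X$ be the set of representatives of the cells of side $r_{0,T}$.

Each arm $x\in X$ has a level $j_t(x)$, a weight $w_t(x)$ and a *credit*. Its *node* in round $t$ is the pair $v=(j,u)$, where $j=j_t(x)$ and $u$ is the cell of side $r_{j,t}$ that contains $x$. Let $V_t$ be the set of these *active nodes*. For $v=(j,u)$, write $\eta_v=\eta_j$ and $\mathrm{repr}(v)=\mathrm{repr}(u)$. Let $w_t(v)$ be the total weight of the arms whose node is $v$, and put
$$\pi_t(v)=w_t(v)+2\eta_v .$$

> **Algorithm 1: GuardedZooming$(\mathcal B,R)$.**
>
> Every $x\in X$ starts with level $0$, credit $0$ and weight $w_{\min}=e^{-\Lambda}=T^{-4}$.
>
> For $t=1,\dots,T$, let $b_t$ be the arm that $\mathcal B$ would play next.
>
> 1. *Selection rule.* Toss a fair coin $c_t$.
>    - If $c_t=1$, play $b_t$ and report the reward to $\mathcal B$.
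>    - If $c_t=0$, select node $v\in V_t$ with probability $2\pi_t(v)$ and play $\mathrm{repr}(v)$. With the remaining probability play $b_t$. In either case $\mathcal B$ does not advance.
> 2. *Estimates.* For each $v\in V_t$, set
> $$Y_t(v)=g_t(x_t)\Big(\frac{\mathbf 1\{v\text{ selected}\}}{\pi_t(v)}-2c_t\Big),\qquad \mathrm{conf}_t(v)=\frac{\eta_v}{\pi_t(v)}.$$
> 3. *Multiplicative update.* For each $x\in X$, with node $v$, set
> $$\tilde w_t(x)=w_t(x)\,e^{\eta_v(Y_t(v)+3\,\mathrm{conf}_t(v))},\qquad w'_t(x)=\max\{\tilde w_t(x),w_{\min}\}.$$
> Let $\mathrm{lift}_t(x)=\eta_v^{-1}\ln\big(w'_t(x)/\tilde w_t(x)\big)$. Add $\mathrm{conf}_t(v)+\mathrm{lift}_t(x)$ to the credit of $x$.
> 4. *Zoom-out rule.* If $x$ has level $j$ and credit at least $9R_j$, move it to level $j+1$, with credit $0$ and $w_{t+1}(x)=w_{\min}$. Otherwise set $w_{t+1}(x)=w'_t(x)$.
> 5. *Exit rule.* If $\sum_x w_{t+1}(x)>1/4$, leave the loop and run the fallback in the remaining rounds.

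The *fallback* is EXP3 (Auer et al., 2002) on the representatives of the cells whose side is the dyadic number in $[T^{-1/(d+2)},\,2T^{-1/(d+2)})$. We write $\tau\le T$ for the last round of the loop.

**Remarks.** Lemma B.1 verifies that $\sum_v\pi_t(v)\le1/2$. Thus step 1 is well defined, and $v$ is selected with overall probability $\pi_t(v)$. Zooming in happens automatically, because $r_{j,t}$ shrinks with $t$. Weights belong to arms, so a new cell inherits all the data gathered at its level.

## 3 Our Results

**Running Time.** Apart from the call to $\mathcal B$, a round takes $O(|X|)=O(T^{d/(d+2)})$ arithmetic operations and cell lookups.

**Regret Bounds.** We need two definitions. First, fix any 1-Lipschitz functions $h_t\ge\mu_t$. They are used only in the analysis, and for Lipschitz instances we take $h_t=\mu_t$. Put
$$\mathrm{Gap}_t(x)=\frac1t\Big(\sup_{y\in\mathcal A}\sum_{s\le t}\mu_s(y)-\sum_{s\le t}h_s(x)\Big)\ \le 1 .$$
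For dyadic $\delta$, let $Z(\delta)$ be the maximum over $t$ of the number of cells of side $\delta$ that meet $\{x:\mathrm{Gap}_t(x)\le\delta\}$. Let
$$\mathcal Z(R)=\sum_{\text{dyadic }\delta\in[R/T,\,1]}Z(\delta)/\delta .$$

Second, for $S\subset[T]$, run $\mathcal B$ on the rounds in $S$ only, and call its arms $b^S_t$. Its *prefix regret* on the instance is
$$\mathrm{Pre}(\mathcal B)=\max_{S\subset[T]}\ \sup_{x\in\mathcal A}\ \mathbb E\max_{0\le m\le T}\sum_{t\in S,\ t\le m}\big(\mu_t(x)-\mu_t(b_t^S)\big).$$
For i.i.d. rewards, each summand is at most the nonnegative gap of the arm played. In that case $\mathrm{Pre}(\mathcal B)$ is at most the usual $T$-round regret of $\mathcal B$.

**Theorem 3.1.** *Let $\mathcal B$ be any algorithm and let $R\ge8\Lambda^{3/2}\rho$. On every instance satisfying (2.1), GuardedZooming$(\mathcal B,R)$ satisfies both*
$$\mathrm{Reg}(T)\le 5R, \tag{3.1}$$
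$$\mathrm{Reg}(T)\le 2\,\mathrm{Pre}(\mathcal B)+(440\Lambda)^{d+2}\,\mathcal Z(R). \tag{3.2}$$

**Special Cases.** For strongly concave rewards, the factors exponential in $d$ cancel.

**Corollary 3.2.** *Let $\mathcal A$ be a convex body and $\sigma_0\in(0,1]$. There is an algorithm with the following two guarantees.*

*(a) On every Lipschitz instance, its regret is $O(\sigma_0^{-1}\,T^{(d+1)/(d+2)}\log^2T)$, with an absolute constant.*

*(b) For every $\sigma\in(0,1]$, its regret on $\mathrm{Conc}(2,\sigma)$ is at most*
$$d^{3.5}\sqrt T\,\mathrm{polylog}(T,d)+(\sigma_0/\sigma)^{d/2}\sqrt T .$$

In particular, $\sigma_0=1$ gives both rates with no knowledge of the curvature. The general trade-off is as follows.

**Theorem 3.3.** *Fix $d$, $\kappa\in[1,\infty]$ and $\sigma\in(0,1]$, and let $q=d+1-d/\kappa$.*

*(a) Let $\mathcal A$ be a convex body and $R\ge8\Lambda^{3/2}\rho$. An algorithm that does not depend on $\kappa$ or $\sigma$ has regret at most $5R$ on Lipschitz instances and $\tilde O(\sqrt T+(T/R)^q)$ on $\mathrm{Conc}(\kappa,\sigma)$.*

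*(b) Let $\mathcal A=[0,1]^d$, and let $\sigma\le1/(8\kappa)$ if $\kappa<\infty$. There is $c=c(d,\kappa)>0$ with the following property. Every algorithm with regret at most $R\le cT$ on all i.i.d. Lipschitz instances has regret at least $c\,(T/R)^q$ on some i.i.d. instance in $\mathrm{Conc}(\kappa,\sigma)$.*

## 4 Regret Analysis (Outline)

The cost of monitoring in round $t$ is measured by $S_t=\sum_{v\in V_t}\eta_v$.

**Part I: Multiplicative Weights.** Consider the potential $\Phi_t=\sum_xw_t(x)/\eta_{j_t(x)}$. Its expected increase is at most our advantage over $b_t$, plus about $10S_t$. It starts near zero, and at an early exit it exceeds the regret bound of the fallback. This gives, for every arm $x$,
$$\mathbb E\sum_{t\le T}\big(\mu_t(x)-\mu_t(x_t)\big)\ \le\ \mathbb E\sum_{t\le\tau}\big(\mu_t(x)-\mu_t(b_t)\big)+10\,\mathbb E\sum_{t\le\tau}S_t+1. \tag{4.1}$$

**Part II: Properties of the Zoom-Out Rule.** With high probability, an arm's credit measures how far it has fallen behind $\mathcal B$ at its current level, up to a constant factor and an additive $O(R_j)$. It follows that for all $t\le\tau$,
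$$\sum_{s\le t}\big(\mu_s(x)-\mu_s(b_s)\big)\le4R\qquad\forall x\in\mathcal A, \tag{4.2}$$
$$t\cdot\mathrm{Gap}_t(x)\le110\,R_{j_t(x)}\qquad\forall x\in X. \tag{4.3}$$

**Part III: Counting Active Nodes.** By (4.3), low levels contain only arms that are near-optimal at the current time. This bounds $\sum_tS_t$ in terms of $\mathcal Z(R)$.

**Part IV: the Two Regret Bounds.** We bound the first term on the right of (4.1) in two ways. By (4.2), it is at most about $4R$. Since $\mathcal B$ learns from a random half of the rounds, it is also at most $2\,\mathrm{Pre}(\mathcal B)$.

## 5 Concave Rewards

### 5.1 Upper Bounds

Let $\mathcal B$ be the algorithm of Theorem A.3, with horizon $T$ and failure probability $T^{-2}$.

**Lemma 5.1.** *On every concave instance, $\mathrm{Pre}(\mathcal B)\le d^{3.5}\sqrt T\,\mathrm{polylog}(T,d)$.*

*Proof.* Fix $S$ and $m\ge1$. Take the rewards in the rounds $S\cap[m]$ and pad them with zero functions to length $T$. This is a concave instance, and the padding does not affect the earlier choices of $\mathcal B$. So Theorem A.3 bounds the sum up to $m$, except with probability $T^{-2}$. By a union bound, all $m$ are covered except with probability $1/T$. The failure event contributes at most $1$ to the expectation. ∎

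**Lemma 5.2.** *On $\mathrm{Conc}(\kappa,\sigma)$, the last term of (3.2) is at most $(2640\Lambda)^{d+2}\,\sigma^{-d/\kappa}\,(T/R)^q$.*

*Proof.* Let $\kappa<\infty$. By (1.1), the set $\{\mathrm{Gap}_t\le\delta\}$ lies within distance $2s$ of $x_t^\star$, where $s=(\delta/\sigma)^{1/\kappa}\ge\delta$. It therefore meets at most $(4s/\delta+2)^d\le(6s/\delta)^d$ cells of side $\delta$. Hence
$$Z(\delta)/\delta\le6^d\sigma^{-d/\kappa}\delta^{-q}.$$
For $\kappa=\infty$ this holds because $Z(\delta)\le\delta^{-d}$. Since $q\ge1$, the sum of $\delta^{-q}$ over dyadic $\delta\ge R/T$ is at most $2(T/R)^q$. Finally, $2\cdot6^d\le6^{d+2}$. ∎

Theorem 3.3(a) follows from these two lemmas and Theorem 3.1.

*Proof of Corollary 3.2.* Take $R=(2640\Lambda)^2\rho/\sigma_0$. Part (a) is (3.1). For $\kappa=2$ we have $q=(d+2)/2$, so
$$(T/R)^q=\sqrt T\,\sigma_0^{\,d/2+1}\,(2640\Lambda)^{-(d+2)} .$$
Substitute this into Lemma 5.2, and apply (3.2) and Lemma 5.1. ∎

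### 5.2 Lower Bounds

We prove a bound for each individual instance. Let $\mathcal A=[0,1]^d$, and let $\mu$ be $\frac1{16}$-Lipschitz with maximum $\frac12$. Write $\Delta=\frac12-\mu$. Let $Z^\circ(\delta)$ be the number of cells of side $\delta$ that meet the *shell* $\{\delta/2<\Delta\le\delta\}$.

**Proposition 5.3.** *Suppose an algorithm has regret at most $R$ on all i.i.d. Lipschitz instances. Then for every dyadic $\delta\ge32R/T$, its regret on i.i.d. Bernoulli rewards with mean $\mu$ is at least*
$$\frac{Z^\circ(\delta)}{176\cdot9^d\,\delta}.$$

*Proof.* We may assume the shell is nonempty. Since $\Delta\le1/16$, this forces $\delta<1/8$. For $y$ in the shell, let $B_y$ be the open ball of radius $4\delta$ around $y$, and let $n_y$ be the number of plays in $B_y$. Define
$$\mu^y(x)=\mu(x)+\big(2\delta-\tfrac12\|x-y\|\big)_+ .$$
This function is 1-Lipschitz, takes values in $[\frac7{16},\frac34]$, and equals $\mu$ outside $B_y$. Let $\mathbb P$ and $\mathbb P^y$ be the laws of the interaction under $\mu$ and $\mu^y$.

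Under $\mu$, every arm in $B_y$ has gap at least $\delta/2-4\delta/16=\delta/4$. Hence $\mathbb E\,n_y\le4R/\delta\le T/8$, and $\mathbb P(n_y\ge T/2)\le1/4$.

Under $\mu^y$, every arm outside $B_y$ has gap at least $\delta$. Hence $\mathbb E^y[T-n_y]\le R/\delta$, and $\mathbb P^y(n_y\ge T/2)\ge3/4$.

By Pinsker's inequality, $\mathrm{KL}(\mathbb P\,\|\,\mathbb P^y)\ge1/2$. Only plays in $B_y$ contribute to this divergence. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, each contributes at most $22\delta^2$. The chain rule gives $\mathbb E\,n_y\ge1/(44\delta^2)$.

Now color the cells by their grid coordinates modulo $9$. Some color has at least $Z^\circ(\delta)/9^d$ cells that meet the shell. Choose one shell point $y$ in each of them. These points are at least $8\delta$ apart, so the balls $B_y$ are disjoint. Each ball contributes regret at least $(\delta/4)/(44\delta^2)$. ∎

*Proof of Theorem 3.3(b).* Let $\delta$ be the dyadic number in $[32R/T,\,64R/T)$. We take $c$ small enough that $\delta\le1/16$, and that $\delta\le1/(16\kappa)$ if $\kappa<\infty$.

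For $\kappa<\infty$, let $\mu(x)=\frac12-\|x\|^\kappa/(16\kappa)$. It is concave and $\frac1{16}$-Lipschitz, and it satisfies (1.1) with $x_t^\star=0$. Its shell has volume $(1-2^{-d/\kappa})(16\kappa\delta)^{d/\kappa}$.

For $\kappa=\infty$, let $\mu(x)=\frac12-\delta x^{(1)}$, where $x^{(1)}$ is the first coordinate. Its shell has volume $\frac12$.

In both cases $Z^\circ(\delta)$ is at least this volume times $\delta^{-d}$. Proposition 5.3 gives regret $\Omega(\delta^{-q})$. ∎

## 6 Application: Dynamic Pricing

### 6.1 Problem Formulation

The arms are prices in $[0,1]$. Buyer $t$ has a private valuation $\nu_t\in[0,1]$, and $g_t(x)=x\cdot\mathbf 1\{x\le\nu_t\}$. The valuations are deterministic, or independent across rounds. Kleinberg and Leighton (2003) consider three models.

1. *Identical:* all $\nu_t$ equal one unknown number.
2. *Random:* the $\nu_t$ are i.i.d. The revenue curve $\mu$ has a unique maximizer $x^\star\in(0,1)$, is twice continuously differentiable near it, and has $\mu''(x^\star)<0$.
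3. *Adversarial:* the sequence is arbitrary.

**Theorem 6.1.** *One algorithm, given only $T$, has regret $O(\log T)$ in the identical model, $O(\sqrt{T\log T})$ in the random model, and $O(T^{2/3}\log^2T)$ in the adversarial model. Only the second constant depends on the instance.*

### 6.2 Random and Adversarial Valuations

Let $\mathrm{repr}(u)$ be the left endpoint of $u$. Lowering a price never loses a sale, so (2.1) holds. This is the one-sided Lipschitz property also used by Podimata and Slivkins (2021).

Let $\mathcal G$ be GuardedZooming with the base algorithm of Theorem A.4 and $R=(2640\Lambda)^2T^{2/3}$. By (3.1), its regret is $O(T^{2/3}\log^2T)$ on every instance.

In the random model, Theorem A.4 gives some $\sigma\in(0,1]$ with
$$\mu(x)\le h(x):=\mu(x^\star)-\tfrac\sigma2(x-x^\star)^2 .$$
The function $h$ is 1-Lipschitz, even if $\mu$ has jumps. With $h_t=h$ we get $\mathrm{Gap}_t(x)=\frac\sigma2(x-x^\star)^2$. The calculations in Lemma 5.2 and Corollary 3.2 use only this quadratic bound on the gap. They show that the last term of (3.2) is at most $\sqrt{T/\sigma}$. Since $\mathrm{Pre}(\mathcal B)=O(\sqrt{T\log T})$, the regret of $\mathcal G$ is $O(\sqrt{T\log T})$.

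### 6.3 Identical Valuations

We precede $\mathcal G$ by an *opening stage*. Let $k=\lceil\log_2T\rceil$ and start with $a=0$. In round $i\le k$, post $a+2^{-i}$, and replace $a$ by this price if it sells. Then set $a^+=a+2/T$.

In each round $t>k$, post $a^+$ with probability $p_t=1/\max\{1,at\}$, and post $a$ otherwise. If $a^+>1$, always post $a$. The stage ends as soon as $a$ is refused or $a^+$ is accepted. Let $\theta\le T$ be its last round. We then run $\mathcal G$ with horizon $T-\theta$, or post arbitrary prices if fewer than three rounds remain.

**Lemma 6.2.** *For every sequence of valuations and every price $x$,*
$$\mathbb E\sum_{t\le\theta}\big(g_t(x)-g_t(x_t)\big)\le2k+3+\ln T .$$

*Proof.* Fixing the valuations fixes $a$. Let $Q$ be the number of rounds $t\in(k,\theta]$ in which $a^+$ is posted. Then $a\,\mathbb EQ\le\sum_t1/t\le1+\ln T$. Every offer of $a$ after round $k$ is accepted, except possibly the last. So our expected revenue is at least
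$$a\,\mathbb E[\theta-k-1-Q]\ \ge\ a\,\mathbb E\theta-k-2-\ln T .$$
It remains to show that price $x$ earns at most $a\,\mathbb E\theta+k+1$ in expectation.

If $x<a^+$, it earns at most $a^+\theta\le a\theta+2$.

If $x\ge a^+$, let $H=\{t>k:\nu_t\ge a^+\}$. For $t\in H$, posting $a^+$ ends the stage, so $\mathbb P(\theta=t)\ge p_t\,\mathbb P(\theta\ge t)$. The expected revenue of $x$ is therefore at most
$$k+\sum_{t\in H}\mathbb P(\theta\ge t)\ \le\ k+\sum_t(1+at)\,\mathbb P(\theta=t)\ =\ k+1+a\,\mathbb E\theta .\qquad∎$$

*Proof of Theorem 6.1.* If all valuations equal $\nu$, then $a\le\nu\le a+2^{-k}<a^+$. Thus $\theta=T$, and Lemma 6.2 gives the first bound. In the other two models, $\theta$ is a stopping time, and the remaining rounds form an instance of the same model. Add Lemma 6.2 to the bounds of Section 6.2. ∎

The first bound is optimal for any algorithm with worst-case regret $T^{1-\Omega(1)}$.

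**Proposition 6.3.** *Suppose an algorithm has regret at most $R$ on all i.i.d. valuations, and regret $P$ when $\nu_t\equiv\frac12$. Then $P\ge\frac18\min\{T,\ \log_2(T/(16R))\}$.*

*Proof.* Assume $P\le T/8$. Let $n$ be the number of prices above $\frac12$ posted when $\nu_t\equiv\frac12$. It is a function of the random seed, and $\mathbb En\le2P$. So $n\le4P\le T/2$ with probability at least $\frac12$.

Now let $\nu_t$ equal $1$ with probability $\frac34$, and $\frac12$ otherwise. For a fixed seed, the run is the same as before with probability $4^{-n}$. In that case it posts $T-n$ prices that are at most $\frac12$, each with gap at least $\frac14$. Hence $R\ge\frac12\cdot4^{-4P}\cdot\frac T8$, which rearranges to the claim. ∎

## 7 Conclusion

Checking a structural assumption to the accuracy of a worst-case guarantee can be much cheaper than learning without the assumption, even against an adversary. For strongly concave rewards, the check costs no more than the $\sqrt T$ that is paid anyway. We leave open whether the same trade-off holds with high probability or against an adaptive adversary. Our exit rule pays for the fallback only in expectation, so a high-probability bound would need a further idea.

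## Appendix A: Probability Tools and Known Algorithms

**Lemma A.1 (Ville's inequality).** *A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge a)\le1/a$ for all $a>0$.*

**Theorem A.2 (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).** *With $N$ arms, $n$ rounds and rewards in $[0,1]$, EXP3 has expected regret at most $\sqrt{2nN\ln N}$ against each fixed arm.*

**Theorem A.3 (Fokkema et al., 2024, Theorem 1).** *Let convex losses $\ell_1,\dots,\ell_T:\mathcal A\to[0,1]$ on a convex body in $\mathbb R^d$ be fixed in advance. Suppose they are observed with noise $\varepsilon_t$ that conditionally satisfies $\mathbb E\varepsilon_t=0$ and $\mathbb Ee^{\varepsilon_t^2}\le2$. There is an algorithm such that, with probability at least $1-\beta$,*
$$\sup_x\sum_t\big(\ell_t(x_t)-\ell_t(x)\big)\le d^{3.5}\sqrt T\,\mathrm{polylog}(T,d,1/\beta).$$

We apply this with $\ell_t=1-\mu_t$. Our noise has $|\varepsilon_t|\le1$ and variance at most $\frac14$, so $\mathbb Ee^{\varepsilon_t^2}\le1+(e-1)/4\le2$.

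**Theorem A.4 (Kleinberg and Leighton, 2003, Theorem 1.2 and Lemma 3.11).** *In the random model of Section 6.1, an algorithm that is given only $T$ has regret $O(\sqrt{T\log T})$, with a constant that depends on the distribution. Moreover, there is $C>0$ such that $\mu(x^\star)-\mu(x)\ge C(x-x^\star)^2$ for all $x\in[0,1]$.*

## Appendix B: Regret Analysis (Details)

If $R>T$, Theorem 3.1 is immediate, so assume $R\le T$.

Draw all coins $c_1,\dots,c_T$ in advance. Let $\mathbb E_t$ denote expectation given the seed of $\mathcal B$ and everything that happened before round $t$. This information determines $b_t$, the current state, and the event $\{t\le\tau\}$. It is independent of $c_t$ and $g_t$. We use the inequality $e^z\le1+z+z^2$, valid for $z\le1$.

### B.1 Basic Bounds

Write $y_t(v)=\mu_t(\mathrm{repr}(v))-\mu_t(b_t)\in[-1,1]$.

**Lemma B.1.** *The following hold in every round $t\le\tau$.*

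*(a) $|X|\le T^{d/(d+2)}/8$, $\ S_t\le\rho/(64T)$, and $\sum_v\pi_t(v)\le\frac12$.*

*(b) $\mathrm{conf}_t(v)\in[0,\frac12]$ and $\mathrm{lift}_t(x)\in[0,2]$. Also $|\eta_vY_t(v)|\le\frac12$, the exponent in step 3 is at most $1$, and $w'_t(x)\in[w_{\min},1]$.*

*(c) $\mathbb E_tY_t(v)=y_t(v)$ and $\mathbb E_tY_t(v)^2\le2/\pi_t(v)$.*

*(d) The credit at level $j$ never exceeds $10R_j$. Every level reached satisfies $1/\eta_j\le R_j\le T$.*

*Proof.* (a) Since $\Lambda\ge4$, we have $1/T\le\eta_0\le1/(16\rho)$. Therefore
$$|X|\le r_{0,T}^{-d}\le(2\eta_0T)^d\le T^{d/(d+2)}/8 .$$
Each level has at most $|X|$ active nodes. So $S_t\le2\eta_0|X|\le T^{-1/(d+2)}/64=\rho/(64T)$.

The total weight is at most $\frac14$, by the initialization for $t=1$ and by the exit rule afterwards. Thus $\sum_v\pi_t(v)\le\frac14+2S_t\le\frac12$.

(b) Since $\pi_t(v)\ge2\eta_v$, we have $\mathrm{conf}_t(v)\le\frac12$ and $-2\le Y_t(v)\le1/(2\eta_v)$. As $\eta_v\le1/16$, this gives $|\eta_vY_t(v)|\le\frac12$, and the exponent lies in $[-2\eta_v,1]$. Finally, $w_{\min}\le w_t(x)\le\frac14$. So the lift is at most $2$, and $w'_t(x)\le e/4\le1$.

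(c) The events $\{v\text{ selected}\}$ and $\{c_t=1\}$ are disjoint, with probabilities $\pi_t(v)$ and $\frac12$. This gives the mean. The second moment is at most $1/\pi_t(v)+2\le2/\pi_t(v)$.

(d) Credit grows by at most $\frac52\le R_j$ per round, which gives the first claim. Reaching level $j\ge1$ takes at least $\frac25\cdot9R_{j-1}\ge R_j$ rounds. For $j=0$, use $R\le T$. ∎

### B.2 Multiplicative Weights

**Lemma B.2.** *Inequality (4.1) holds for every $x\in\mathcal A$.*

*Proof.* Fix $t\le\tau$ and an arm $x'\in X$ with node $v$. Whether or not $x'$ is lifted or changes level, Lemma B.1(d) gives
$$\frac{w_{t+1}(x')}{\eta_{j_{t+1}(x')}}\le\frac{\tilde w_t(x')}{\eta_v}+T\,w_{\min}.$$
Summed over $X$, the last term is at most $T^{-2}$. Likewise, $\Phi_1\le T^{-2}$.

We drop the arguments $t$ and $v$ for a moment. Since $1/\pi\ge2$,
$$\mathbb E_t(Y+3\,\mathrm{conf})^2=\mathbb E_tY^2+6y\,\mathrm{conf}+9\,\mathrm{conf}^2\le\frac2\pi+3+\frac94\le\frac5\pi .$$
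Therefore
$$\frac{\mathbb E_t\tilde w_t(x')-w_t(x')}{\eta_v}\le w_t(x')\Big(y+3\,\mathrm{conf}+\frac{5\eta_v}\pi\Big)=w_t(x')\Big(y+\frac{8\eta_v}\pi\Big).$$
Summing over the arms whose node is $v$ gives at most
$$w_t(v)\,y_t(v)+8\eta_v\ \le\ \pi_t(v)\,y_t(v)+10\eta_v .$$
We play $b_t$ whenever no node is selected, so $\sum_v\pi_t(v)y_t(v)=\mathbb E_t\mu_t(x_t)-\mu_t(b_t)$. Hence
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\mathbb E_t\mu_t(x_t)-\mu_t(b_t)+10S_t+T^{-2}.$$
Multiply by $\mathbf 1\{t\le\tau\}$, sum over $t$, and take expectations:
$$\mathbb E\sum_{t\le\tau}\big(\mu_t(b_t)-\mu_t(x_t)\big)\le1+10\,\mathbb E\sum_{t\le\tau}S_t-\mathbb E\Phi_{\tau+1}. \tag{B.1}$$

If $\tau<T$, the exit rule has fired, so $\Phi_{\tau+1}\ge1/(4\eta_0)\ge2\sqrt\Lambda\,\rho$. The fallback uses at most $T^{d/(d+2)}$ arms. By (2.1) and Theorem A.2, its conditional expected regret against $x$ is at most
$$2\rho+\rho\sqrt{2\ln T}\ \le\ 2\sqrt\Lambda\,\rho .$$
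Since $\Phi_{\tau+1}\ge0$ always,
$$\mathbb E\sum_{t>\tau}\big(\mu_t(x)-\mu_t(x_t)\big)\le\mathbb E\Phi_{\tau+1}. \tag{B.2}$$
Add (B.1) and (B.2), and then add $\mathbb E\sum_{t\le\tau}(\mu_t(x)-\mu_t(b_t))$ to both sides. ∎

### B.3 Properties of the Zoom-Out Rule

For $x\in X$, a level $j$ and a round $t$, let $J=J(x,j,t)$ be the set of rounds $s\le\min\{t,\tau\}$ with $j_s(x)=j$. It is an interval. In sums over $J$, the quantities $Y_s$, $y_s$, $\mathrm{conf}_s$ and $\mathrm{lift}_s$ refer to $x$ and its node in round $s$.

The *clean event* is that, for all $x,j,t$,
$$\Big|\sum_{s\in J}(Y_s-y_s)\Big|\le2\sum_{s\in J}\mathrm{conf}_s+R_j. \tag{B.3}$$

**Lemma B.3.** *The clean event has probability at least $1-T^{-2}$.*

*Proof.* Fix $x$, $j$ and a sign. Whether $s\in J$ is determined before round $s$. For such a round, Lemma B.1(b,c) gives
$$\mathbb E_se^{\pm\eta_jY_s}\le1\pm\eta_jy_s+2\eta_j\,\mathrm{conf}_s\le e^{\pm\eta_jy_s+2\eta_j\mathrm{conf}_s}.$$
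So $\exp\big(\eta_j\sum_{s\in J}(\pm(Y_s-y_s)-2\,\mathrm{conf}_s)\big)$ is a supermartingale in $t$. By Lemma A.1, it reaches $e^{\eta_jR_j}=T^4$ with probability at most $T^{-4}$. By Lemma B.1(a,d), there are at most $2|X|\,T\le T^2$ choices of arm, level and sign. ∎

The next lemma plays the role of the zooming invariant of Podimata and Slivkins (2021).

**Lemma B.4 (Credit Invariant).** *Let $K=\sum_{s\in J}(\mathrm{conf}_s+\mathrm{lift}_s)$ be the credit earned during $J$. On the clean event,*
$$\sum_{s\in J}\big(\mu_s(x)-\mu_s(b_s)\big)\le3R_j-K, \tag{B.4}$$
$$\sum_{s\in J}\big(h_s(x)-\mu_s(b_s)\big)\ge-2R_j-5K. \tag{B.5}$$

*Proof.* We may assume that $J$ is nonempty. The arm enters level $j$ with weight $w_{\min}=e^{-\Lambda}$. In the last round of $J$, its value $w'$ lies in $[w_{\min},1]$. Telescoping the logarithm of the weight gives
$$0\le\sum_{s\in J}\big(Y_s+3\,\mathrm{conf}_s+\mathrm{lift}_s\big)\le\Lambda/\eta_j=R_j .$$
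Combined with (B.3), this yields
$$-R_j-5K\ \le\ \sum_{s\in J}y_s\ \le\ 2R_j-K .$$

Let $u_s$ be the cell of $x$ in round $s$. By (2.1),
$$\mu_s(x)\le\mu_s(\mathrm{repr}(u_s))+r_{j,s}.$$
Since $h_s$ is a 1-Lipschitz majorant of $\mu_s$,
$$h_s(x)\ge\mu_s(\mathrm{repr}(u_s))-r_{j,s}.$$
Finally, $\sum_{s\le T}r_{j,s}\le(1+\ln T)/\eta_j\le R_j$. Both claims follow. ∎

**Lemma B.5.** *On the clean event, (4.2) and (4.3) hold for all $t\le\tau$.*

*Proof.* Let $x\in X$ have level $j$ in round $t$. Split the rounds $1,\dots,t$ according to the level of $x$.

Each level $i<j$ ended with credit at least $9R_i$. By (B.4), it contributes at most $-6R_i$ to the sum in (4.2). Level $j$ contributes at most $3R_j$, which equals $6R_{j-1}$ when $j\ge1$. So the sum is at most $3R$ if $j=0$, and at most $0$ otherwise. By (2.1), passing from $X$ to $\mathcal A$ adds at most $T\,r_{0,T}\le1/\eta_0\le R$. This proves (4.2).

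By (B.5) and Lemma B.1(d),
$$\sum_{s\le t}\big(h_s(x)-\mu_s(b_s)\big)\ge-52\sum_{i\le j}R_i\ge-104R_j .$$
Together with (4.2), this gives $t\cdot\mathrm{Gap}_t(x)\le4R+104R_j\le110R_j$. ∎

### B.4 Counting Active Nodes

**Lemma B.6.** *On the clean event, $\sum_{t\le\tau}S_t\le\Lambda\,(440\Lambda)^{d+1}\,\mathcal Z(R)$.*

*Proof.* Fix $t\le\tau$. Let $\delta_j$ be the smallest dyadic number that is at least $\min\{1,110R_j/t\}$. Then $\delta_j\ge R/T$ and $\delta_j\ge r_{j,t}$. Moreover,
$$\delta_j\le2\min\{1,\,110R_j/t\}\le220\Lambda\min\{1,\,1/(\eta_jt)\}\le440\Lambda\,r_{j,t}.$$

By (4.3), the cell of every active node at level $j$ contains an arm with $\mathrm{Gap}_t\le\delta_j$. It therefore lies inside one of at most $Z(\delta_j)$ cells of side $\delta_j$. So level $j$ has at most $(440\Lambda)^dZ(\delta_j)$ active nodes.

If $\delta_j=\delta$, then $R_j\ge\delta t/220$, that is, $\eta_j\le220\Lambda/(\delta t)$. The rates halve from one level to the next. So their sum over all levels with $\delta_j=\delta$ is at most $440\Lambda/(\delta t)$. Hence
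$$S_t\le(440\Lambda)^{d+1}\,\mathcal Z(R)/t .$$
Sum over $t$, using $\sum_{t\le T}1/t\le\Lambda$. ∎

### B.5 Regret Bounds

*Proof of Theorem 3.1.* Fix $x\in\mathcal A$ and let $D=\mathbb E\sum_{t\le\tau}(\mu_t(x)-\mu_t(b_t))$.

By (4.2) and Lemma B.3, $D\le4R+1$. By Lemma B.1(a), $10\sum_tS_t\le\rho$. So the right side of (4.1) is at most $4R+\rho+2\le5R$. This proves (3.1).

For (3.2), let $S=\{t\le T:c_t=1\}$. For $t\in S$ with $t\le\tau$, the arm $b_t$ equals $b_t^S$. The coin $c_t$ is fair, and independent of $b_t$ and of $\{t\le\tau\}$. Therefore
$$D=2\,\mathbb E\sum_{t\le\tau}c_t\big(\mu_t(x)-\mu_t(b_t)\big)\le2\,\mathbb E\max_{0\le m\le T}\sum_{t\in S,\ t\le m}\big(\mu_t(x)-\mu_t(b^S_t)\big).$$
The set $S$ is independent of the reward functions and of the seed of $\mathcal B$. Conditioning on $S$ gives $D\le2\,\mathrm{Pre}(\mathcal B)$.

By Lemmas B.3 and B.6, the remaining terms of (4.1) are at most
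$$10\Lambda(440\Lambda)^{d+1}\mathcal Z(R)+\rho\,T^{-2}+1 .$$
Since $\mathcal Z(R)\ge Z(1)=1$, this is at most $(440\Lambda)^{d+2}\mathcal Z(R)$. Taking the supremum over $x$ completes the proof. ∎
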